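\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{A.\!\!}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Comment}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\out}{\mathrm{out}}

\title{High-Dimensional $L_2$-Boosting:\\ Instance Optimality on Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting often predicts better than LASSO in simulations, although its known guarantees are at best
those of LASSO. We show that post-$L_2$Boosting, with a data-driven stopping rule, is asymptotically
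as accurate as any estimator, including one that is told the magnitudes of the coefficients to
within a factor $1+o(1)$. The design is any fixed matrix satisfying a sparse eigenvalue condition,
with arbitrary constants. The magnitudes are arbitrary subject to growth conditions, and all of them
may be nonzero. For almost all assignments of these magnitudes to variables and signs, the loss is
asymptotically at most $\sigma^2/n$ for each coefficient above an explicit threshold, plus the sum
of the squares of the others. We prove a matching lower bound for every list of magnitudes, in
prediction and in estimation, with the exact constant. When the coefficients decay polynomially,
classical $L_2$Boosting is optimal without the refit. The proofs rest on a new analysis of the
revisiting behavior of the algorithm, based on the distance of the residual from the span of the
important variables.
\end{abstract}

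\section{Introduction}

$L_2$Boosting \citep{friedman,by} fits a linear model by repeating one operation: it regresses the
current residual on the predictor most correlated with it. In signal processing the same procedure
is called matching pursuit \citep{mz}. It is consistent in high dimensions \citep{buhlmann}, but its
accuracy is hard to determine. It does not minimize a penalized criterion, and one wrong selection
can cause further ones.

\citet{lsk}, henceforth LSK, studied the algorithm on fixed designs under a sparse eigenvalue
condition. They related its speed to how often it revisits variables, and obtained a rate slower
than that of LASSO. They also introduced post-$L_2$Boosting, which is least squares on the selected
variables. For it they stated the LASSO rate $s\log p/n$, assuming $s$ nonzero coefficients of
constant order. Their simulations suggest more. Post-$L_2$Boosting often beats LASSO there, and they
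remark that boosting does well even with more nonzero coefficients than observations.

We ask how boosting compares with the best possible estimator for the signal at hand. Let
$b_1\ge\dots\ge b_p$ be the absolute coefficients, and let $k$ be the last index in the sparse range
with $b_k^2\ge 2\sigma^2\log(p/k)/n$. Consider
\begin{equation}\label{eq:bench}
 \frac{\sigma^2k}{n}+\sum_{i>k}b_i^2 .
\end{equation}
This is the risk, on an orthogonal design, of an oracle that knows where the $k$ largest
coefficients are and fits them by least squares. Now take any design with bounded sparse
eigenvalues, and assign the magnitudes to the variables at random, with random signs. Up to an
arbitrarily small change of the constant $2$ in the threshold, we prove the following.
\begin{enumerate}
\item Post-$L_2$Boosting attains \eqref{eq:bench} with leading constant one, without knowing
$\sigma$ or the $b_i$.
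\item Classical $L_2$Boosting does the same if few coefficients lie far above the threshold.
This covers polynomial decay.
\item No estimator does better, even if it knows $\sigma$ and knows each $b_i$ up to a factor
$1+o(1)$.
\end{enumerate}
Correlation between the predictors therefore costs nothing to first order. The quantity
\eqref{eq:bench} can be smaller than the LASSO rate by a logarithmic factor, and it remains
meaningful when all $p\gg n$ coefficients are nonzero.

Earlier results on greedy regression mostly concern worst-case rates. See \citet{dt} and \citet{ks}
for matching pursuit, and \citet{tzhang}, \citet{inglai}, \citet{kozbur} and \citet{stank} for
methods that refit after each step. \citet{tropp} and \citet{gv} exclude wrong selections under an
exact recovery condition, which we do not assume. Recent exact asymptotics for componentwise
boosting treat Gaussian features, with a fixed number of rounds \citep{tiomoko} or at interpolation
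\citep{sll}.

Comparison with an oracle that knows the unordered parameters goes back to \citet{robbins}; see
\citet{jz} for the Gaussian sequence model. Exact minimax constants were obtained by \citet{abdj} in
that model and by \citet{sc} for independent Gaussian predictors. \citet{takeuchi} analyzes message
passing with general amplitudes, also for independent Gaussian predictors. For fixed designs,
\citet{cp} use random supports and signs to obtain the rate of LASSO when all correlations are
$O(1/\log p)$. \citet{jzz} find the optimal exponent of the Hamming error for sparse Gram matrices,
and we borrow their idea that a rare signal splits into small pieces in the graph of strong
correlations. We know of no earlier estimator that has been shown to attain \eqref{eq:bench} under a
sparse eigenvalue condition alone.

Section 2 defines the estimators. Section 3 gives the assumptions and describes which variables are
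selected. Section 4 contains the main results, Section 5 examples, and Section 6 concludes. All
proofs are in the appendices.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm,
$\langle u,v\rangle_n=u'v/n$ and $\|u\|_{2,n}^2=\langle u,u\rangle_n$. The unit vectors are $e_j$.
For an index set $J$, $v_J$ is the restriction of $v$ to $J$, padded with zeros when needed. $X_J$
consists of the columns in $J$, $P_J$ is the projection on their span, and $P_J^\perp=I-P_J$. A
vector is $M$-sparse if it has at most $M$ nonzero entries. Limits are taken as $n\to\infty$, and
``whp'' means with probability tending to one.

\section{$L_2$-Boosting with componentwise least squares}

We observe
\[
 y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where $X$ is a fixed $n\times p$ matrix whose columns satisfy $\|X_j\|_{2,n}=1$. Put $G=X'X/n$. The
loss $\Loss(\hat\beta)$ stands for either $\|X(\hat\beta-\beta)\|_{2,n}^2$ or
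$\|\hat\beta-\beta\|^2$. Every statement about $\Loss$ holds for both.

\subsection{$L_2$Boosting}

\begin{algorithm}[$L_2$Boosting]
Start from $\beta^0=0$. For $m=0,1,\dots$:
\begin{enumerate}
\item Form the residual $U^m=y-X\beta^m$.
\item Choose $j_m$ maximizing $|\langle X_j,U^m\rangle_n|$, breaking ties at random.
\item Set $\gamma_m=\langle X_{j_m},U^m\rangle_n$ and $\beta^{m+1}=\beta^m+\gamma_me_{j_m}$.
\end{enumerate}
\end{algorithm}

Let $q(m)$ be the number of distinct variables among $j_0,\dots,j_{m-1}$, and write
\[
 \ell(q)=2\log(p/q).
\]
The stopping rule uses a constant $c>1$, to be taken close to one, and a cap
$\bar q=\lfloor n^{1-\tau}\rfloor$ on the model size, where $\tau\in(0,1/2)$ is fixed.

\begin{definition}[Stopping rule]
A time $m$ is \emph{admissible} if $q(m)\le\bar q$ and
\[
 \frac{\|U^{i+1}\|_{2,n}^2}{\|U^i\|_{2,n}^2}\le 1-\frac{c\,\ell(q(m))}{n}\qquad\text{for all }i<m .
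\]
The stopping time $\hat m$ is the largest admissible time. The time $0$ is always admissible.
\end{definition}

\begin{remark}
LSK compare the same ratio with $1-c_u\log p/n$ for some $c_u>4$. Here the threshold falls as the
model grows, as in the step-up procedure of \citet{bh}; see also \citet{abdj} and \citet{bg}. To
find $\hat m$, run the algorithm until the cap is exceeded or the ratio exceeds
$1-c\,\ell(\bar q)/n$, and then look back along the path.
\end{remark}

\subsection{Post-$L_2$Boosting}

Let $A=\{j_0,\dots,j_{\hat m-1}\}$. The post-$L_2$Boosting estimator $\tilde\beta$ is the least
squares estimator among vectors supported on $A$.

\section{New Results on the Revisiting Behavior}

\subsection{Assumptions}

The constants $c,\tau,\phi,\Phi$ are fixed. All other quantities may depend on $n$.

\begin{assumption}[Sparse eigenvalues]
For some $M\le p$ and $0<\phi\le1\le\Phi$, every $M$-sparse $v$ satisfies
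$\phi\|v\|^2\le v'Gv\le\Phi\|v\|^2$.
\end{assumption}

\begin{assumption}[Random arrangement]
The magnitudes $b_1\ge\dots\ge b_p\ge0$ are deterministic, and $\beta_{\pi(i)}=\pm b_i$. The
permutation $\pi$ is uniform, the signs are fair, and $\pi$, the signs and $\varepsilon$ are all
independent.
\end{assumption}

\begin{assumption}[Growth]
The effective dimension $K=\sum_i\min(nb_i^2/\sigma^2,1)$ satisfies $K\to\infty$ and
$K\le n^{1-2\tau}$. Moreover,
\[
 \max\{n/M,\ \log p,\ \|b\|^2/\sigma^2\}\le n^{\xi},
\]
where $\xi>0$ is a sufficiently small constant that depends only on $\phi$ and $\tau$.
\end{assumption}

\begin{remark}
The ratio $\Phi/\phi$ is unrestricted, so each predictor may be strongly correlated with several
others. Independent Gaussian rows whose covariance has eigenvalues bounded away from $0$ and
$\infty$ satisfy A.1 whp, with $M$ of order $\min(p,n/\log p)$; see \citet{rz}. There is no beta-min
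condition and no bound on the number of nonzero coefficients. The quantity $\sigma^2K/n$ is the
ideal risk of \citet{dj}.
\end{remark}

\begin{remark}
A.2 means that our statements hold for all but a vanishing fraction of the arrangements of $b$. Some
arrangements must be excluded. Suppose that the columns form mutually orthogonal pairs with
correlation $\rho$, and that $s$ large coefficients fill whole pairs. Then the best estimation risk
is $\sigma^2s/\{n(1-\rho^2)\}$ even when the support is known, which exceeds \eqref{eq:bench}.
\end{remark}

\subsection{Which variables are selected}

The first lemma holds for every design and every $y$. It is a quantitative form of the argument by
which \citet{jones} proved convergence of projection pursuit.

\begin{lemma}\label{lem:jones}
For $m\le m'$, $\ \|U^m-U^{m'}\|^2\le4(\|U^m\|^2-\|U^{m'}\|^2)$.
\end{lemma}

\begin{theorem}[Selection]\label{thm:select}
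Under A.1--A.3, whp at most $2K/(\log p)^{10}$ of the first $\hat m$ steps select a variable with
$|\beta_j|\le\sigma(\log p)^{1/4}/\sqrt n$.
\end{theorem}

LSK call a step revisiting if its variable is in the true support or was selected before. For an
$s$-sparse vector $K\le s$, so there are only $o(s)$ steps of the other kind, whatever the values
of $\phi$ and $\Phi$.

\begin{remark}
The following idealized case explains the proof. Let $S$ be the set of variables with large
coefficients. Suppose that they are mutually orthogonal, and that each $j\notin S$ is correlated
with at most one of them, with correlation $\rho_j$. A step in $S$ does not change $P_S^\perp U^m$.
Because the choice is greedy, a step on $j\notin S$ lowers $\|P_S^\perp U^m\|_{2,n}^2$ by at least
\[
 \{2(1-|\rho_j|)-(1-\rho_j^2)\}\gamma_m^2=(1-|\rho_j|)^2\gamma_m^2 .
\]
This is positive for every $|\rho_j|<1$. So each wrong selection must explain a definite amount of
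noise, and there is too little noise to support many of them. A random arrangement differs from
this case by a few collisions and by many weak correlations. Most of the proof controls these two
effects along the path.
\end{remark}

\section{Main Results}

\begin{definition}
For $a>0$, let $k(a)$ be the largest $k\le\bar q$ with $nb_k^2\ge a\sigma^2\ell(k)$, or $0$ if
there is none. Put
\[
 R(a)=\sum_{i>k(a)}b_i^2,\qquad r(a)=R(a)+\frac{\sigma^2k(a)}{n}.
\]
\end{definition}

Thus \eqref{eq:bench} is $r(1)$.

\subsection{Post-$L_2$Boosting}

\begin{theorem}\label{thm:post}
Under A.1--A.3, for every fixed $c'>c$,
\[
 \Loss(\tilde\beta)\le(1+o_P(1))\,r(c').
\]
\end{theorem}

\subsection{$L_2$Boosting without refitting}

\begin{theorem}\label{thm:plain}
Let $k_\infty$ be the number of $i$ with $b_i>\sigma\log p/\sqrt n$. Under A.1--A.3 there is a
constant $C$ such that, whp,
\[
 \|\beta^{\hat m}-\tilde\beta\|^2\le\frac{\sigma^2}{n}\{o(K)+Ck_\infty\log p\}.
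\]
If $c'>c$ and $\sigma^2k_\infty\log p/n=o(r(c'))$, then
$\Loss(\beta^{\hat m})\le(1+o_P(1))\,r(c')$.
\end{theorem}

\subsection{A lower bound for all estimators}

\begin{theorem}\label{thm:lower}
Assume A.1--A.3 and fix $a\in(0,1)$. Let $\hat\beta$ be any estimator, which may depend on $X$,
$\sigma$ and $b$.
\begin{enumerate}
\item[(1)] $\Loss(\hat\beta)\ge R(a)-o_P(r(a))$.
\item[(2)] For every $\eta>0$ there are magnitudes $b'$, with $b_i'=b_i$ for $i>k(a)$ and
$\max_{i\le k(a)}|b_i'/b_i-1|\to0$, such that $\Loss(\hat\beta)\ge(1-\eta)\,r(a)$ whp when $\beta$
is a random arrangement of $b'$.
\end{enumerate}
\end{theorem}

The perturbation in (2) is the usual one in local minimax bounds. Without it, an estimator that
knows $b$ might not have to estimate the large coefficients at all.

The upper and lower bounds agree whenever $r(1+\epsilon)/r(1-\epsilon)\to1$ as first $n\to\infty$
and then $\epsilon\to0$. This can fail when many coefficients sit at the threshold. The following
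form of the comparison covers that case too.

\begin{corollary}[Efficiency at every list of magnitudes]\label{cor:eff}
Assume A.1--A.3, let $c<c'<c''$, and compute $r=r(c')$ with error variance $\sigma^2$.
Post-$L_2$Boosting has loss at most $(1+o_P(1))\,r$. If the error variance is raised to
$c''\sigma^2$, then every estimator has loss at least $(1-\eta)\,r$, in the sense of
Theorem~\ref{thm:lower}(2).
\end{corollary}

In this sense the asymptotic efficiency of post-$L_2$Boosting is at least $1/c$, and $c$ may be
arbitrarily close to one.

\begin{corollary}[Every coefficient vector]\label{cor:every}
Let $X$ be random and independent of $\varepsilon$, with a law invariant under permutations and sign
changes of the columns. Suppose that A.1 holds whp. Then Theorems~\ref{thm:select}--\ref{thm:plain}
hold for every deterministic $\beta$ whose magnitudes satisfy A.3.
\end{corollary}

\section{Examples}

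We consider the two types of coefficient vector in the simulations of LSK, under A.1--A.3.

\subsection{Sparse coefficients}

Let $\beta$ have $s\le n^{1-2\tau}$ nonzero entries. Then
$r(c')\le c'\sigma^2n^{-1}\sum_{i\le s}\ell(i)$, so
\[
 \Loss(\tilde\beta)\le(c'+o_P(1))\,\frac{2\sigma^2s\log(p/s)}{n}.
\]
As $c'\to1$ this is the minimax risk for an orthogonal design. If all nonzero entries exceed
$\sigma\sqrt{2c'\log(p/s)/n}$ in modulus, the same estimator has loss at most
$(1+o_P(1))\,\sigma^2s/n$. This is the risk of least squares on the true support.

\subsection{Polynomially decaying coefficients}

Let $\sigma=1$ and $b_i=i^{-\alpha}$ for all $i\le p$, where $\alpha>1/2$ and
$2\tau<1-1/(2\alpha)$. Every coefficient is nonzero. With $\ell_n=\ell(n^{1/(2\alpha)})$,
\[
 k(a)\sim\Big(\frac{n}{a\ell_n}\Big)^{1/(2\alpha)},\qquad
 r(a)\sim R(a)\sim\frac1{2\alpha-1}\Big(\frac{a\ell_n}{n}\Big)^{1-1/(2\alpha)} .
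\]
Here $k_\infty=o(k(c'))$, so Theorem~\ref{thm:plain} applies. By Theorem~\ref{thm:lower}(1),
classical $L_2$Boosting is within a factor $c+o_P(1)$ of every estimator, including those that know
$b$ exactly.

\begin{remark}
LASSO does not have this property even on an orthogonal design, where it is soft thresholding. Its
threshold must be at least $(1-o(1))\sigma\sqrt{\ell(K)/n}$ to suppress the noise, and each large
coefficient is then shrunk by that amount. Its best loss exceeds $r(1)$ by the factor $2\alpha$ in
the second example, and by the factor $2\log(p/s)$ for the strong sparse signals of the first.
\end{remark}

\section{Conclusion}

On every design with bounded sparse eigenvalues, and for almost all arrangements of the
coefficients, boosting with one final refit is asymptotically as accurate as any estimator. For
polynomially decaying coefficients the refit is unnecessary. The results are asymptotic, and we have
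not optimized the powers of $\log p$ or the constant $\xi$. They require Gaussian errors, full
steps, and a signal-to-noise ratio of at most $n^\xi$. They do not cover shrunken steps or an
effective dimension of order $n/\log p$.

\appendix

\section{Preparatory results}

In the appendices we divide $X$ by $\sqrt n$ and $y$ by $\sigma$, and multiply all coefficients by
$\sqrt n/\sigma$. The columns are then unit vectors, $G=X'X$ and $\varepsilon\sim N(0,I)$. Also
$K=\sum_i\min(b_i^2,1)$, $\|b\|^2\le n^{1+\xi}$ and $r(a)=R(a)+k(a)$. The losses become
$\|X(\hat\beta-\beta)\|^2$ and $\|\hat\beta-\beta\|^2$. With
$\lambda_m=|\gamma_m|=\|X'U^m\|_\infty$ we have $\|U^{m+1}\|^2=\|U^m\|^2-\lambda_m^2$.

Put $L=\log p$ and take $n$ large. Constants $C$ do not depend on $n$. We write $\Ot(x)$ for a
quantity bounded by $n^{C_0\xi}x$ with an \emph{absolute} constant $C_0$. Thus fixed powers of $L$
are $\Ot(1)$, and $1/p\le1/M=\Ot(1/n)$. We take $\xi\le\tau/4$, and so small that every term
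$\Ot(K/n)$ below is at most $L^{-30}$. One more restriction on $\xi$ appears in
Lemma~\ref{lem:few}. Since $p\ge n^{1-\xi}$, for $1\le q\le2\bar q$ and fixed $a>0$,
\begin{equation}\label{eq:basic}
 \log n\le2L,\qquad \tau L\le\ell(q)\le2L,\qquad k(a)\le K\le r(a)\le CKL .
\end{equation}
By A.1, and by splitting the columns into $\lceil p/M\rceil$ groups,
\begin{equation}\label{eq:bessel}
 \|X_J'u\|^2\le\Phi\|u\|^2\quad(|J|\le M),\qquad
 \frac1p\|X'u\|^2\le\frac{2\Phi}{M}\|u\|^2 .
\end{equation}
For disjoint $J,F$ with $|J\cup F|\le M$, A.1 also gives
\begin{equation}\label{eq:schur}
 \|P_J^\perp X_Fv\|^2\ge\phi\|v\|^2,\qquad
 \|(P_{J\cup F}-P_J)u\|^2\le\phi^{-1}\|X_F'P_J^\perp u\|^2 .
\end{equation}

\subsection{Strong correlations}

Let $\theta=L^{-12}$. Call $j$ and $l$ \emph{neighbors} if $|G_{jl}|>\theta$, so that each variable
is its own neighbor. By \eqref{eq:bessel}, a variable has at most $D=\Phi/\theta^2$ neighbors. Let
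$H$ be $G$ with all entries of modulus above $\theta$ replaced by zero. Define
\begin{gather*}
 S_0=\{j:|\beta_j|>L^{1/4}\},\qquad
 S=\{l\in S_0:\ l\text{ shares no neighbor with another element of }S_0\},\\
 B=S_0\setminus S,\qquad T=X\beta_{S_0^c},\qquad w=\varepsilon+T,\qquad z=X'\varepsilon .
\end{gather*}
Then $|S_0|\le K$ and $G_{SS}=I+H_{SS}$. The columns of $G-H$ indexed by $S$ have disjoint supports
and norm at most $\sqrt\Phi$. Hence
\begin{equation}\label{eq:near}
 \|(G-H)v\|\le\sqrt\Phi\,\|v\|\qquad\text{for $v$ supported on $S$.}
\end{equation}

Each $j\notin S$ has at most one neighbor $l(j)$ in $S$. Put $\rho_j=G_{j,l(j)}$, or $\rho_j=0$ if
there is none, and
\[
 f_j=e_j-\rho_je_{l(j)},\qquad g_j=(1-|\rho_j|)^2 .
\]
A.1 for pairs gives $\phi^2\le g_j\le1$. For $u\in\mathbb R^n$ let $\Delta(u)=G_{SS}^{-1}X_S'u$, so
that $P_Su=X\Delta(u)$. We have $P_S^\perp X_j=P_S^\perp Xf_j$, and $f_j'(G-H)$ vanishes on $S$.
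Therefore
\begin{equation}\label{eq:ident}
 X_j'P_S^\perp u=f_j'X'u-f_j'H\Delta(u),\qquad \|P_S^\perp X_j\|^2\le1-\rho_j^2 .
\end{equation}

\begin{lemma}\label{lem:arr}
The following hold whp.
\begin{enumerate}
\item[(a)] $|B|=\Ot(K^2/n)$, $\ \|\beta_B\|^2=\Ot(K)$, $\ \|X_S'T\|^2=\Ot(K^2/n)$ and
$\|T\|^2=(1+o(1))\|\beta_{S_0^c}\|^2$.
\item[(b)] $\|X'T\|_\infty\le CL^{1/4}$, $\ \|z\|_\infty\le2\sqrt L$, $\ \|w\|^2=(1+o(1))n$ and
$\|y\|^2\le n^{1+2\xi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A given large coefficient lands in $B$ with probability at most $KD^2/(p-1)=\Ot(K/n)$. For
$i\ne i'$, \eqref{eq:bessel} gives $\E G_{\pi(i)\pi(i')}^2\le C/M$. Averaging over the signs, we get
$\E\|X_{S_0}'T\|^2\le CK\|\beta_{S_0^c}\|^2/M$. Likewise $\|T\|^2$ has mean
$\|\beta_{S_0^c}\|^2\le K\sqrt L$ and variance at most $C\|\beta_{S_0^c}\|^4/M$. Apply the Markov and
Chebyshev inequalities.

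(b) The last three claims follow from Gaussian tail bounds, part (a), and $\E\|y\|^2=n+\|b\|^2$. For
the first, write $X'T=(G-H)\beta_{S_0^c}+H\beta_{S_0^c}$.

At most $KD^2$ coefficients exceed $1/D$ in modulus. The probability that some variable has $h$ or
more of them among its neighbors is at most $p(KD^3/p)^h$. By \eqref{eq:basic},
$K/p\le p^{-\tau/2}$, so this tends to zero for a large constant $h$. Hence
$\|(G-H)\beta_{S_0^c}\|_\infty\le hL^{1/4}+1$ whp.

Next let $v_j=\sum_{i:\,b_i\le L^{1/4}}b_i^2H_{j\pi(i)}^2$. Its mean is $\Ot(K/n)$ and its terms are
at most $\theta^2\sqrt L$. The terms are negatively associated \citep{jp}, so the Chernoff bound for
independent summands applies. It gives $\max_jv_j\le\Ot(K/n)+C\theta^2L^{3/2}\le1/L$ whp.
Hoeffding's inequality for the signs then gives $\|H\beta_{S_0^c}\|_\infty\le2$ whp.
\end{proof}

\subsection{Weak correlations}

\begin{lemma}\label{lem:weak}
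Let $\kappa=L^{-8}$. There is a deterministic $\delta>0$ with $\delta^2=\Ot(K/n)$ such that, whp,
the following hold for all $M$-sparse $\omega$, all $v$ supported on $S_0$ and all $u\in\mathbb R^n$.
\begin{enumerate}
\item[(a)] $|\omega'Hv|\le\kappa\|v\|_\infty\|\omega\|_1+\delta\|v\|\|\omega\|$.
\item[(b)] $\|H_{SS}\|\le CL^{-7}$.
\item[(c)] $|\omega'H\Delta(u)|\le2\kappa\|X'u\|_\infty\|\omega\|_1+C\delta\|P_Su\|\|\omega\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a>0$ let $\psi_a(x)=(|x|-a)_+$ and
\[
 Z_a=\sup_{\|\omega\|_1\le1}\Big\{\sum_{l\in S_0}\psi_a((H\omega)_l)
 -\frac{|S_0|}{p}\sum_{l=1}^p\psi_a((H\omega)_l)\Big\}\ \ge0 .
\]
This is a convex function of the indicator vector of the uniform random set $S_0$. Its mean can
therefore only increase if $S_0$ is replaced by $|S_0|$ independent uniform indices $l_i$
\citep[Theorem 4, whose proof applies to vectors]{hoeffding}. Let $\epsilon_i$ be independent signs.
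Symmetrization, the contraction principle \citep[Chapter 4]{lt}, Bernstein's inequality and
\eqref{eq:bessel} give
\[
 \E Z_a\le C\,\E\max_j\Big|\sum_i\epsilon_iH_{jl_i}\Big|
 \le C\big(\sqrt{KL/M}+\theta L\big)\le CL^{-11}.
\]
So whp $Z_a\le L^{-9}$ for all of the $O(L)$ powers of two $a\in[1/M,2]$.

Let $\omega$ be $M$-sparse with $\|\omega\|_1=1$. Write $H\omega=G\omega-(G-H)\omega$. We have
$\psi_a(x+x')\le x^2/a+|x'|$ and $\|(G-H)\omega\|_1\le D$. With \eqref{eq:bessel}, for every
nonempty $J\subset S_0$,
\[
 \sum_{l\in J}|(H\omega)_l|\le a|J|+\frac{2\Phi^2K}{Ma}\|\omega\|^2+\frac{KD}{p}+L^{-9}.
\]
Choose $a$ within a factor two of $\sqrt{K/(M|J|)}\,\|\omega\|$, which lies in $[1/M,1]$. By
homogeneity, all $M$-sparse $\omega$ satisfy
\[
 \sum_{l\in J}|(H\omega)_l|\le\kappa\|\omega\|_1+C\sqrt{K|J|/M}\,\|\omega\| .
\]
Apply this to $J_t=\{l:|v_l|>t\}$ and integrate over $0<t<\|v\|_\infty$. If $v_i^*$ are the sorted
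moduli of $v$, then
\begin{equation}\label{eq:cake}
 \int_0^\infty\sqrt{|J_t|}\,dt=\sum_iv_i^*(\sqrt i-\sqrt{i-1})\le C\sqrt L\,\|v\| .
\end{equation}
This proves (a) with $\delta=C\sqrt{KL/M}\le\kappa$.

(b) Let $v,\omega\in\{0,\pm1\}^S$. As $H$ is symmetric, we may assume that $\omega$ has the smaller
support. Then (a) gives $|\omega'Hv|\le2\kappa\|v\|\|\omega\|$. Decompose two arbitrary vectors into
their level sets and use \eqref{eq:cake} for each.

(c) Let $\lambda=\|X'u\|_\infty$. Write $\Delta=\Delta(u)=v+\bar v$, where $v$ is $\Delta$ clipped
to $[-2\lambda,2\lambda]$. Take the inner product of $\Delta=X_S'u-H_{SS}\Delta$ with $\bar v$. By
(a) and (b),
\[
 2\lambda\|\bar v\|_1+\|\bar v\|^2\le(1+2\kappa)\lambda\|\bar v\|_1
 +\delta\|\Delta\|\|\bar v\|+\tfrac12\|\bar v\|^2 .
\]
Hence $\|\bar v\|\le2\delta\|\Delta\|$. By A.1 and \eqref{eq:near},
$|\omega'H\bar v|\le2\Phi\|\omega\|\|\bar v\|$. Apply (a) to $v$ and use $\|\Delta\|\le C\|P_Su\|$.
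\end{proof}

\subsection{The noise}

Fix $c_0\in(1,c)$ and $\eta>0$ with $c_0(1-4\eta)>1$. Let $\mathcal Q$ consist of those numbers
$2K,4K,8K,\dots$ that do not exceed $2\bar q$. For $Q\in\mathcal Q$ put $t_Q^2=c_0\ell(Q)$.

\begin{lemma}\label{lem:noise}
Whp, for all $Q\in\mathcal Q$ and all $F\subset S^c$ with $|S\cup F|\le M$,
\[
 \|(P_{S\cup F}-P_S)w\|^2\le(1-2\eta)\,t_Q^2\sum_{j\in F}g_j+QL^{-11}.
\]
\end{lemma}

\begin{proof}
Given $\beta$, the variable $\chi_F^2=\|(P_{S\cup F}-P_S)\varepsilon\|^2$ is chi-square with $|F|$
degrees of freedom. So $\E\exp\{(1-\eta)\chi_F^2/2\}=\eta^{-|F|/2}$. Let
\[
 Z=\max_F\Big\{\chi_F^2-(1-3\eta)t_Q^2\sum_{j\in F}g_j\Big\}\ge0 .
\]
By Jensen's inequality and summation over $F$, still given $\beta$,
\[
 \exp\{(1-\eta)\E Z/2\}\le\prod_{j\notin S}\big(1+\eta^{-1/2}e^{-(1-4\eta)t_Q^2g_j/2}\big).
\]
All but $KD$ of the $g_j$ equal one, and $Q/p\le p^{-\tau/2}$. Hence
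\[
 \E Z\le C\{p(Q/p)^{c_0(1-4\eta)}+KD(Q/p)^{\phi^2}\}\le Qp^{-1/C}.
\]
Since $|\mathcal Q|=O(L)$, whp $Z\le QL^{-12}$ for all $Q$. By \eqref{eq:schur} and
Lemma~\ref{lem:arr},
\[
 \|(P_{S\cup F}-P_S)T\|^2\le C(\|X_F'T\|^2+\|X_S'T\|^2)\le C\sqrt L\,|F|+\Ot(K^2/n).
\]
Combine the two bounds using $(x+x')^2\le(1+\eta/2)x^2+Cx'^2$ and $\sqrt L=o(t_Q^2)$.
\end{proof}

\section{Proofs for Section 3}

For an interval of steps $I=[m,m')$ write $E_I=\sum_{i\in I}\lambda_i^2=\|U^m\|^2-\|U^{m'}\|^2$. Let
$i(I)$ be a minimizer of $\lambda_i$ over $I$.

\begin{proof}[Proof of Lemma \ref{lem:jones}]
Let $i_0=i(I)$, $I_1=[m,i_0)$ and $I_2=[i_0,m')$. Then
\[
 |\langle U^{i_0},U^m-U^{i_0}\rangle|\le\lambda_{i_0}\sum_{i\in I_1}\lambda_i\le E_{I_1},
\]
and likewise $|\langle U^{i_0},U^{i_0}-U^{m'}\rangle|\le E_{I_2}$. Expanding the squares gives
$\|U^m-U^{i_0}\|^2\le3E_{I_1}$ and $\|U^{i_0}-U^{m'}\|^2\le E_{I_2}$. Finally
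$(\sqrt{3E_{I_1}}+\sqrt{E_{I_2}})^2\le4E_I$.
\end{proof}

The rest of this appendix is deterministic on the event where
Lemmas~\ref{lem:arr}--\ref{lem:noise} hold. Call step $i$ an \emph{outside} step if $j_i\notin S$,
and write $\sum^{\out}$ for sums over outside steps.

Fix $Q\in\mathcal Q$ and put $t=t_Q$. Let $m_Q$ be the first $m$ with $\lambda_m<t$. Then
$m_Q\le\|y\|^2/t^2\le n^2$. Let $m^*$ be the smaller of $m_Q$ and the first time at which
$\lceil Q\rceil$ outside steps have been completed. For $m\le m^*$ define
\begin{gather*}
 F_m=B\cup(\{j_i:i<m\}\setminus S),\qquad \Pi_m=P_{S\cup F_m}-P_S,\qquad
 N_m=\sum\nolimits^{\out}_{i<m}g_{j_i},\\
 V_m=\|P_S^\perp U^m\|^2-\|P_S^\perp w\|^2,\qquad \bar E_m=\|P_{S\cup F_{m^*}}U^m\|^2 .
\end{gather*}
We have $|S\cup F_{m^*}|\le2Q\le M$. Hence $\bar E_m\le\min(\|y\|^2,CQ\lambda_m^2)$. Also
$\bar E_{m+1}=\bar E_m-\lambda_m^2$ for $m<m^*$. Since $U^m-w$ lies in the span of $X_{S\cup F_m}$,
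and by Lemma~\ref{lem:noise},
\begin{equation}\label{eq:V}
 V_m=\|\Pi_mU^m\|^2-\|\Pi_mw\|^2,\qquad
 \|\Pi_mw\|^2\le(1-2\eta)t^2(N_m+|B|)+QL^{-11}.
\end{equation}
For an interval $I\subset[0,m^*)$ put
\[
 \omega_I=\sum\nolimits^{\out}_{i\in I}\gamma_if_{j_i},\qquad
 E^{\out}_I=\sum\nolimits^{\out}_{i\in I}\lambda_i^2,\qquad W_I=E_I^{\out}+\delta^2E_I .
\]

\begin{lemma}\label{lem:diss}
For $m\le m'\le m^*$ and $I=[m,m')$:
\begin{enumerate}
\item[(a)] $\|\omega_I\|^2\le CL^2W_I$;
\item[(b)] $V_{m'}+(1-\eta)\sum^{\out}_{i\in I}g_{j_i}\lambda_i^2\le V_m+\Ot(K/n)\bar E_m$;
\item[(c)] $\|\Pi_mU^m\|^2\le\lambda_m^2\{18\phi^{-3}N_m+\Ot(K^2/n)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma<\infty$ be the smallest number with $\|\omega_J\|^2\le\Gamma W_J$ for all intervals
$J\subset[0,m^*)$. Let $I$ be nonempty and $i_0=i(I)$. We first show that every subinterval
$I'\subset I$ satisfies
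\begin{equation}\label{eq:chain}
 \Big|\sum\nolimits^{\out}_{i\in I'}\gamma_if_{j_i}'H\Delta(U^i-U^{i_0})\Big|
 \le CL\big(\kappa E_I^{\out}+\delta\sqrt{\Gamma E_IW_I}\big).
\end{equation}
Bisect $I'$ repeatedly, down to single steps. This gives a tree of intervals $J$ of depth $O(L)$.
Let $J^+$ be the parent of $J$, and declare $I$ to be the parent of $I'$. Put
$u_J=U^{i(J)}-U^{i(J^+)}$. Then $U^i-U^{i_0}=\sum_{J\ni i}u_J$, so the sum in \eqref{eq:chain} equals
$\sum_J\omega_J'H\Delta(u_J)$. We have
\[
 \|X'u_J\|_\infty\le2\min_{i\in J}\lambda_i,\qquad
 \|\omega_J\|_1\le2\sum\nolimits^{\out}_{i\in J}\lambda_i,\qquad \|u_J\|^2\le4E_{J^+},
\]
the last by Lemma~\ref{lem:jones}. By Lemma~\ref{lem:weak}(c), the term of $J$ is at most
$8\kappa E_J^{\out}+C\delta\sqrt{\Gamma E_{J^+}W_J}$ in modulus. Intervals at the same depth are
disjoint. The Cauchy--Schwarz inequality at each depth gives \eqref{eq:chain}.

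(a) Let $a_i=\gamma_iP_S^\perp X_{j_i}$, which vanishes unless $i$ is an outside step. With
$I_1=[m,i_0)$ and $I_2=[i_0,m')$,
\begin{align*}
 \Big\|\sum_{i\in I_1}a_i\Big\|^2&=2\sum_{i\in I_1}\langle a_i,U^i-U^{i_0}\rangle-\sum_{i\in I_1}\|a_i\|^2,\\
 \Big\|\sum_{i\in I_2}a_i\Big\|^2&=-2\sum_{i\in I_2}\langle a_i,U^i-U^{i_0}\rangle+\sum_{i\in I_2}\|a_i\|^2 .
\end{align*}
Expand each inner product by \eqref{eq:ident}. The first parts satisfy
$|\gamma_if_{j_i}'X'(U^i-U^{i_0})|\le4\lambda_i^2$. The sum of the second parts is bounded by
\eqref{eq:chain}. Since $\delta^2E_I\le W_I$, we get
$\|\sum_{i\in I}a_i\|^2\le C(1+L\sqrt\Gamma)W_I$.

By \eqref{eq:schur}, $\|(\omega_I)_{S^c}\|\le C\|\sum_{i\in I}a_i\|$. Also
$(\omega_I)_S=-\{(G-H)(\omega_I)_{S^c}\}_S$, which has norm at most $C\|(\omega_I)_{S^c}\|$ by the
transpose of \eqref{eq:near}. As $I$ was arbitrary, $\Gamma\le C(1+L\sqrt\Gamma)$. Thus
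$\Gamma\le CL^2$.

(b) A step in $S$ leaves $V$ unchanged. At an outside step $i$, with $j=j_i$, the greedy choice gives
$\gamma_if_j'X'U^i\ge(1-|\rho_j|)\lambda_i^2$. By \eqref{eq:ident},
\[
 V_i-V_{i+1}=2\gamma_iX_j'P_S^\perp U^i-\lambda_i^2\|P_S^\perp X_j\|^2
 \ge g_j\lambda_i^2-2\gamma_if_j'H\Delta(U^i).
\]
Sum over $I$ and split $U^i=(U^i-U^{i_0})+U^{i_0}$. Use \eqref{eq:chain} for the first part and
Lemma~\ref{lem:weak}(c) for $\omega_I'H\Delta(U^{i_0})$. Both $E_I$ and $\|P_SU^{i_0}\|^2$ are at
most $\bar E_m$, so
\[
 \Big|\sum\nolimits^{\out}_{i\in I}\gamma_if_{j_i}'H\Delta(U^i)\Big|
 \le CL\kappa E_I^{\out}+CL^2\delta\sqrt{\bar E_mW_I}
 \le L^{-1}E_I^{\out}+CL^5\delta^2\bar E_m .
\]
Since $g_j\ge\phi^2$, this proves (b).

(c) Let $v$ be a unit vector supported on $F_m$, and put $\omega=\sum_jv_jf_j$. Then
$\|\omega\|_1\le2\sqrt{|F_m|}$ and $\|\omega\|\le C$. By \eqref{eq:ident} and
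Lemma~\ref{lem:weak}(c),
\[
 \|X_{F_m}'P_S^\perp U^m\|\le3\lambda_m\sqrt{|F_m|}+C\delta\|P_SU^m\| .
\]
Now use \eqref{eq:schur}, $|F_m|\le|B|+N_m/\phi^2$ and $\|P_SU^m\|^2\le CK\lambda_m^2$.
\end{proof}

At the start of the run, the error term in (b) is $\Ot(K)$, which is too large for our purpose. The
next proof shows that its effect shrinks by a fixed factor each time the step length halves. This is
in the spirit of the polynomial rate of LSK, applied only to the outside steps.

\begin{lemma}\label{lem:few}
We have $m^*=m_Q$. The number of outside steps before $m_Q$, plus $|B|$, is at most $QL^{-10}$.
\end{lemma}

\begin{proof}
Let $h_*$ be the least integer with $4^{h_*}Qt^2\ge n^{1+2\xi}$. Then
$\tau\log n/3\le h_*\le CL$. Put $u_h=2^{h_*-h}t$ and $m_0=0$. For $1\le h\le h_*$, let $m_h$ be the
smaller of $m^*$ and the first $m$ with $\lambda_m<u_h$. Thus $m_{h_*}=m^*$. Every step in
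\emph{phase} $h$, the interval $[m_h,m_{h+1})$, has $\lambda_i\ge u_{h+1}=u_h/2$.

Suppose that $m_h<m^*$. Then $\bar E_{m_h}\le CQu_h^2$. For $h=0$ this holds because
$\|y\|^2\le Qu_0^2$, and otherwise because $\lambda_{m_h}<u_h$. Hence there is a number
$\nu=\Ot(Q^2/n)$, not depending on $h$, such that
\begin{align}
 V_{m_{h+1}}+(1-\eta)u_{h+1}^2(N_{m_{h+1}}-N_{m_h})&\le V_{m_h}+\nu u_h^2,\label{eq:p1}\\
 V_{m_h}&\le18\phi^{-3}u_h^2N_{m_h}+\nu u_h^2 .\label{eq:p2}
\end{align}
Here \eqref{eq:p1} is Lemma~\ref{lem:diss}(b), and \eqref{eq:p2} for $h\ge1$ is
Lemma~\ref{lem:diss}(c). For $h=0$, use $u_0^2\ge n/Q$ and
$V_0\le2\Phi\|\beta_B\|^2+2\|\Pi_0w\|^2=\Ot(Q)$.

Put $\Psi_h=V_{m_h}+(1-\eta)u_h^2N_{m_h}$ and $\zeta=\phi^3/38$. As $\eta<1/4$, \eqref{eq:p1} and
then \eqref{eq:p2} give
\[
 \Psi_{h+1}\le\Psi_h-\tfrac12u_h^2N_{m_h}+\nu u_h^2\le(1-\zeta)\Psi_h+2\nu u_h^2 .
\]
Now $\Psi_0\le\nu u_0^2=\Ot(Q)$ and $u_h^2=4^{-h}u_0^2$. At the first $h$ with $m_h=m^*$ we
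therefore have $\Psi_h\le\Ot(Q)(1-\zeta)^h$. On the other hand, \eqref{eq:V} gives
\[
 \Psi_h\ge\eta u_h^2N_{m^*}-t^2|B|-QL^{-11}.
\]
Divide by $u_h^2=4^{h_*-h}t^2$, and note that
$(1-\zeta)^h4^{h-h_*}\le(1-\zeta)^{h_*}\le n^{-\zeta\tau/3}$. This yields
\[
 \eta N_{m^*}\le\Ot(Q)\,n^{-\zeta\tau/3}+|B|+QL^{-11}\le3QL^{-11},
\]
provided $\xi$ is small in terms of $\zeta\tau$. There are at most $N_{m^*}/\phi^2<Q$ outside steps
before $m^*$. Hence $m^*=m_Q$, and the bound follows.
\end{proof}

We record two consequences. By Lemma~\ref{lem:diss}(b), \eqref{eq:V} and \eqref{eq:p2}, the phase
$I=[m_h,m_{h+1})$ for $Q=2K$ satisfies
\begin{equation}\label{eq:phase}
 E_I\le CKu_h^2,\qquad E_I^{\out}\le CKL^{-10}u_h^2 .
\end{equation}
For any $Q\in\mathcal Q$ we have $\|U^m\|^2=\|P_{S\cup F_{m^*}}^\perp w\|^2+\bar E_m$, and
$\|P_{S\cup F_{m^*}}w\|^2\le CQL=o(n)$ by Lemma~\ref{lem:arr}(b). Thus
\begin{equation}\label{eq:rss}
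 (1-o(1))n\le\|U^m\|^2\le(1+o(1))n+CQ\lambda_m^2\qquad(m\le m_Q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $Q$ be the smallest element of $\mathcal Q$ with $Q\ge q(\hat m)$. Every $i<\hat m$ satisfies
$n\lambda_i^2\ge c\,\ell(Q)\|U^i\|^2$. By \eqref{eq:rss} and $c_0<c$, the time $i=m_Q$ does not. So
$\hat m\le m_Q$, and Lemma~\ref{lem:few} gives $q(\hat m)\le K+QL^{-10}$. If $Q\ge4K$, this
contradicts $q(\hat m)>Q/2$. Therefore
\begin{equation}\label{eq:hatm}
 \hat m\le m_{2K}.
\end{equation}
Every step counted in the theorem is an outside step, so Lemma~\ref{lem:few} completes the proof.
\end{proof}

\section{Proofs for Section 4}

\subsection{Proofs for post-$L_2$Boosting}

We stay on the same event and fix $Q=2K$, so that $\hat m\le m^*$. For $m\le m^*$ let
$\alpha^m=\beta_B-\beta^m_{S^c}$, a vector supported on $F_m$. Then
$U^m=X(\beta-\beta^m)_S+X\alpha^m+w$, and hence
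\begin{equation}\label{eq:seq}
 X_S'U^m=(\beta-\beta^m+z)_S+d^m,\qquad
 d^m=H_{SS}(\beta-\beta^m)_S+X_S'(T+X\alpha^m).
\end{equation}
We claim that
\begin{equation}\label{eq:small}
 \|\alpha^m\|^2+\|d^m\|^2\le C(\lambda_m^2+L)KL^{-10}.
\end{equation}
Indeed $P_S^\perp X\alpha^m=\Pi_m(U^m-w)$, so the bound on $\alpha^m$ follows from
\eqref{eq:schur}, \eqref{eq:V}, Lemma~\ref{lem:diss}(c) and Lemma~\ref{lem:few}. Next,
$G_{SS}(\beta-\beta^m)_S=X_S'(U^m-w-X\alpha^m)$ gives
$\|(\beta-\beta^m)_S\|^2\le CK(\lambda_m^2+L)$. The bound on $d^m$ now follows from
Lemmas~\ref{lem:arr}(a) and~\ref{lem:weak}(b).

The time $\hat m+1$ is not admissible, although $q(\hat m+1)\le\bar q$. As $\ell$ is decreasing, the
failure occurs at step $\hat m$. Together with \eqref{eq:rss}, this gives
\begin{equation}\label{eq:last}
 \lambda_{\hat m}^2\le CL .
\end{equation}

\begin{lemma}\label{lem:miss}
Let $k=k(c')$ and $J=\{\pi(1),\dots,\pi(k)\}$. Whp $\|\beta_{J\setminus A}\|^2\le CK/L$.
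\end{lemma}

\begin{proof}
Let $\epsilon=(\sqrt{c'}-\sqrt c)\sqrt\tau/3$. Each $z_l$ is standard normal given $\beta$. By
Markov's inequality, whp $\sum_{l\in S}(|z_l|-\epsilon\sqrt L)_+^2\le KL^{-9}$.

Take $m\le m^*$ with $\lambda_m^2\le CL$. Let $\mathcal M$ be the set of variables not selected
before $m$ that have $|\beta_l|\ge\lambda_m+2\epsilon\sqrt L$. It lies in $S_0$. For
$l\in\mathcal M\cap S$, \eqref{eq:seq} gives
$|\beta_l|\le C\{(|z_l|-\epsilon\sqrt L)_++|d_l^m|\}$. For $l\in\mathcal M\cap B$ we have
$\beta_l=\alpha_l^m$. By \eqref{eq:small},
\begin{equation}\label{eq:missed}
 |\mathcal M|\le\|\beta_{\mathcal M}\|^2\le CKL^{-9}.
\end{equation}

For $1\le q\le K$, let $m(q)$ be the first $m$ with $n\lambda_m^2<c\,\ell(q)\|U^m\|^2$. By
\eqref{eq:rss}, $m(q)\le m^*$ and $\lambda_{m(q)}^2\le(c+o(1))\ell(q)$. At most $2K\le\bar q$
variables are selected before $m^*$.

If $k\ge K/L^2$, take $m=m(\lceil k/2\rceil)$. Since $b_k^2\ge c'\ell(k)$, every element of $J$ not
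selected before $m$ lies in $\mathcal M$. By \eqref{eq:missed}, at least $\lceil k/2\rceil$
variables have been selected. So $m$ is admissible, $\hat m\ge m$, and \eqref{eq:missed} proves the
claim.

If $k<K/L^2$, take $m=m(1)$, which is admissible. Then
$\|\beta_{J\setminus A}\|^2\le\|\beta_{\mathcal M}\|^2+CkL\le CK/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Put $A_1=A\cap S$, $A_2=A\setminus S$ and $a=X'U^{\hat m}$. Define
\[
 \beta^\circ=(\beta+z)_{A_1}+\beta^{\hat m}_{A_2},\qquad
 v=\beta^{\hat m}-\beta^\circ=(d^{\hat m}-a)_{A_1},
\]
where the last identity is \eqref{eq:seq}. By \eqref{eq:small} and \eqref{eq:last},
$\|a\|_\infty^2\le CL$, $\|d^{\hat m}\|^2\le CKL^{-9}$ and $\|v\|^2\le CKL$. The normal equations
give $G_{AA}(\tilde\beta-\beta^\circ)=(a+Gv)_A$.

On $A_1$ the right side equals $d^{\hat m}+Hv$. By Lemma~\ref{lem:weak}(b), its squared norm is at
most $CKL^{-9}$. On $A_2$ it equals
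\[
 a-(G-H)a_{A_1}-Ha_{A_1}+Gd^{\hat m}_{A_1}.
\]
The first two terms have entries of size at most $C\sqrt L$. By Lemma~\ref{lem:weak}(a), the third
has norm at most $C\sqrt{L|A_2|}+C\delta\sqrt{KL}$ on $A_2$. The fourth has norm at most
$\Phi\|d^{\hat m}\|$ there. Since $|A_2|\le2KL^{-10}$, A.1 yields
\begin{equation}\label{eq:ols}
 \|\tilde\beta-\beta^\circ\|^2\le CKL^{-9}.
\end{equation}

Let $x=z_{A_1}-\beta_{S\setminus A}$, a vector supported on $S$. Then
$\beta^\circ-\beta=x-\beta_{S_0^c}-\alpha^{\hat m}$. So $\tilde\beta-\beta$ differs from
$x-\beta_{S_0^c}$ by an $M$-sparse vector of squared norm $o(K)$. Given $\beta$, we have
$z_S\sim N(0,I+H_{SS})$. Also $|S|\le k(c')+R(c')/\sqrt L$ and $K\to\infty$. Hence
$\|z_S\|^2\le k(c')+o_P(r(c'))$. With Lemma~\ref{lem:miss} and $K\le r(c')$,
\[
 \|x\|^2+\|\beta_{S_0^c}\|^2\le\|z_S\|^2+R(c')+CK/L\le(1+o_P(1))\,r(c').
\]
This bounds the estimation loss. For the prediction loss, Lemmas~\ref{lem:arr}(a)
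and~\ref{lem:weak}(b) give
\[
 \|Xx-T\|^2\le(1+o(1))\|x\|^2+\|T\|^2+2\|x\|\|X_S'T\|\le(1+o_P(1))\,r(c'),
\]
and A.1 handles the sparse remainder.
\end{proof}

\subsection{Proofs for $L_2$Boosting}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
By \eqref{eq:ols} it suffices to show that $\|v\|^2\le o(K)+Ck_\infty L$. The second assertion then
follows from Theorem~\ref{thm:post} and A.1.

For $I=[m,m')$ we have $\alpha^m-\alpha^{m'}=(\omega_I)_{S^c}$. By Lemma~\ref{lem:jones} and A.1,
$\|\beta^m-\beta^{m'}\|^2\le CE_I$. Lemmas~\ref{lem:weak}(b) and~\ref{lem:diss}(a) therefore give
\[
 \|d^m-d^{m'}\|^2\le C(L^{-14}E_I+L^2W_I).
\]
The right side is additive in $I$. By \eqref{eq:phase}, its value on phase $h$ is at most
$CKL^{-8}u_h^2$. By \eqref{eq:small}, $\|d^{m_{h+1}}\|^2$ obeys the same bound.

We use the Rademacher--Menshov argument. In the bisection tree of phase $h$, any interval
$[m,m_{h+1})$ is a disjoint union of at most one interval from each of $O(L)$ depths. In each
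coordinate, bound the squared increment over that interval by the sum of all squared increments at
its depth. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:rm}
 \sum_{l\in S}\ \max_{m_h\le m\le m_{h+1}}|d_l^m|^2\le CKL^{-6}u_h^2 .
\end{equation}

Let $l\in A_1$, and let $i$ be the last step before $\hat m$ that selects it. Then $X_l'U^{i+1}=0$,
so $v_l=d_l^{i+1}$ by \eqref{eq:seq}. By \eqref{eq:rm}, the variables whose last selection lies in a
phase with $u_h\le8L$ contribute at most $CKL^{-4}$ to $\|v\|^2$.

Every other $l\in A_1$ is first selected at some step $i$ in a phase with $u_h>8L$. At that step
$|\beta_l+z_l+d_l^i|\ge u_h/2$. So either $|\beta_l|>L$ or $|d_l^i|\ge u_h/4$. By \eqref{eq:rm} and
$h_*\le CL$, there are at most $k_\infty+CKL^{-5}$ such variables. For each of them
$|v_l|\le C\sqrt L+|d_l^{\hat m}|$. They contribute at most $Ck_\infty L+CKL^{-4}$.
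\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $k=k(a)$, $R=R(a)$ and $r=R+k$. Put $J=\{\pi(1),\dots,\pi(k)\}$, $J_1=J\cap S$ and
$Y=X\beta_{J^c}$, where $S$ is defined from the unperturbed magnitudes. We bound each loss from
below by a head term plus a tail term:
\begin{align*}
 \|\hat\beta-\beta\|^2&\ge\|(\hat\beta-\beta)_{J_1}\|^2+\|\hat\beta_{J^c}-\beta_{J^c}\|^2,\\
 \|X(\hat\beta-\beta)\|^2&\ge\|P_{J_1}X(\hat\beta-\beta)\|^2+\|P_J^\perp X\hat\beta-P_J^\perp Y\|^2 .
\end{align*}
The moment computation of Lemma~\ref{lem:arr}(a) gives $\|Y\|^2=(1+o_P(1))R$ and
$\|P_JY\|^2=o_P(K)$.

\emph{The tail.} We show that the tail term is at least $R-o_P(r)$, whatever the first $k$
magnitudes are. This proves (1). By passing to subsequences we may assume that $R\ge K/C$.

Reveal $J$ and $\beta_J$ to the estimator. Let $\hat g=\hat\beta_{J^c}$ and $v=\hat g$ for the
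estimation loss. Let $\hat g=P_J^\perp X\hat\beta$ and $v=X'\hat g$ for the prediction loss. Where
$\|\hat g\|^2>9R$ the claim is immediate, so we replace $\hat g$ by zero there. Expanding the square,
it remains to show that $v'\beta_{J^c}\le o_P(R)$. Let $\Lambda=\{j:|v_j|>1/L\}$. By
\eqref{eq:basic} and \eqref{eq:bessel}, in both cases
\[
 |\Lambda|\le CKL^3,\qquad\|v_\Lambda\|^2\le CR .
\]

First consider $v_{\Lambda^c}$. Let $\Prob_0$ be the joint law of the arrangement and the data when
$Y$ is omitted from $y$. The Kullback--Leibler divergence of $\Prob$ from $\Prob_0$ is
$\E\|Y\|^2/2=R/2$. For $\epsilon>0$ let
$\mathcal A=\{v_{\Lambda^c}'\beta_{J^c}>\epsilon R\}$. Under $\Prob_0$ the signs of the tail are
independent of $(v,\pi)$. Hoeffding's inequality gives
$\Prob_0(\mathcal A)\le\exp(-\epsilon^2RL^2/2)$. By the data processing inequality,
\[
 \Prob(\mathcal A)\le\frac{R/2+\log2}{\epsilon^2RL^2/2}\to0 .
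\]

Next, $|v_\Lambda'\beta_{J^c}|\le C\sqrt R\,\|\beta_{\Lambda\setminus J}\|$. So it suffices to prove
that
\[
 \sum_{i>k}b_i^2\,\Prob(\pi(i)\in\Lambda)=o(R).
\]
The ranks $k<i\le K/L^2$ contribute at most $2K/L=o(R)$. Every larger rank $i>k$ has
$b_i^2\le a\,\ell(K/L^2)$, by the definition of $k$ and the monotonicity of $b$. Fix such an $i$, and
let $\Prob_i$ be the law when the coefficient of rank $i$ is omitted from $y$.

Take $i'>p/2$ with $i'\ne i$, so that $b_{i'}\le1$. Compare $\Prob$ at a given arrangement with
$\Prob_i$ at the arrangement in which $\pi(i)$ and $\pi(i')$ are exchanged. The two means of $y$ are
at distance at most $\bar b=b_i+2$. Their likelihood ratio is therefore at most
$\exp(\bar b^2/2+\bar bL^{1/4})\le(p/K)^{a+o(1)}$, except on an event of $\Prob$-probability at most
$e^{-\sqrt L/2}$. The exchange preserves the law of $\pi$ and the revealed information. Hence
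\[
 \Prob(\pi(i)\in\Lambda)\le e^{-\sqrt L/2}+(p/K)^{a+o(1)}\,\Prob_i(\pi(i')\in\Lambda).
\]
The average of the last probability over $i'$ is at most $CKL^3/p$. Since $a<1$ and
$p/K\ge p^{\tau/2}$, we get $\Prob(\pi(i)\in\Lambda)\to0$ uniformly in $i$, as required.

\emph{The head.} For $i\le k$ let $b_i'=b_i+\upsilon_i$, where the $\upsilon_i$ are independent and
uniform on $[-h,h]$ for a large constant $h$. Since $b_k^2\ge a\tau L$, we have
$\max_{i\le k}|b_i'/b_i-1|\to0$. Reveal $\pi$, the signs, and all coefficients outside $J_1$. Let
$\upsilon$ be the vector of signed perturbations on $J_1$.

By Lemma~\ref{lem:weak}(b), whp both head terms are at least $(1-o(1))\|\hat\upsilon-\upsilon\|^2$
for some estimator $\hat\upsilon$, which we may clip to $[-h,h]$. The data reduce to a sufficient
statistic with law $N(\upsilon,G_{J_1J_1}^{-1})$. Its covariance dominates $(1-\eta/4)I$. So it can be
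simulated from an observation with law $N(\upsilon,(1-\eta/4)I)$, and we give this observation to the
estimator.

Given that observation, the coordinates of $\upsilon$ are independent and bounded. By Chebyshev's
inequality, $\|\hat\upsilon-\upsilon\|^2$ is at least the sum of their posterior variances, minus
$O_P(\sqrt k)$. These variances are i.i.d.\ and bounded, and their mean tends to $1-\eta/4$ as
$h\to\infty$. Also $|J_1|\ge k-|B|$. For large $h$, the head term is thus at least
$(1-\eta/2)k-o_P(K)$.

Adding the two terms shows that $\Loss(\hat\beta)\ge(1-\eta)r$ whp when $b'$ is drawn at random.
Some fixed $b'$ gives at least the average probability, which proves (2).
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:eff} and \ref{cor:every}]
For the first, apply Theorem~\ref{thm:lower} with error variance $c''\sigma^2$ and $a=c'/c''$. A.3
still holds. The resulting $k(a)$ equals $k(c')$ for variance $\sigma^2$, so the resulting $r(a)$ is
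at least $r$.

For the second, the algorithm, the stopping rule and both losses are equivariant under signed
permutations of the columns. By the invariance of the design, the quantities in
Theorems~\ref{thm:select}--\ref{thm:plain} have the same law for $\beta$ as for a random arrangement
of its magnitudes. Now condition on $X$.
\end{proof}

\end{document}
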